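# Riesz Representers under Dynamic Sample Selection: A Sharp Minimax Exponent and a Golden Ratio Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a counterfactual mean when a binary treatment is unconfounded given baseline covariates, and the outcome is missing at random given baseline and follow-up covariates. Across his static and dynamic analyses, Singh (2021) places RKHS source conditions on five objects: the regression, the Riesz representer, the mean embedding of the follow-up covariates, and two propensities. In the static model, the condition on the representer alone gives the rate $n^{-1/2}$. We show that in the dynamic model it need not, even together with the condition on the embedding.

Assume bounded outcomes, bounded continuous kernels, and strict overlap for treatment, selection, and follow-up covariates. If only the representer and the embedding are smooth, with source exponents $c_\alpha,c_\mu\in[1,2]$, the minimax risk in the worst case over kernels is
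$$n^{-\min(1/2,\,\beta_0)+o(1)},\qquad \beta_0=\frac{c_\alpha c_\mu}{2(1+c_\alpha)}.$$
For equal exponents, the threshold for the parametric rate is the golden ratio. The matching lower bound uses a fixed product kernel on infinitely many covariates, a large enough radius, and a small enough overlap constant. When $\beta_0<1/2$, the parametric rate already fails with one continuous and one binary baseline covariate. We extend the formula to lower effective dimensions and partially smooth regressions. Every other subset of the five conditions either gives $n^{-1/2}$ for all kernels or has minimax risk bounded away from zero for some.

**Keywords:** RKHS, minimax lower bound, Riesz representer, sequential mean embedding, missing-at-random

## 1. Introduction

Whether an outcome is recorded often depends on events that follow treatment. The analyst must then adjust for treatment assignment with baseline covariates, and for attrition with baseline and follow-up covariates together. Singh (2021) calls this setting *dynamic* sample selection, as opposed to the *static* setting in which baseline covariates serve both purposes. He develops kernel estimators for each.

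His two semiparametric theorems rest on different hypotheses. The static one (Theorem 4.9) assumes smoothness of the regression $\gamma_0$ and the Riesz representer $\alpha_0$. The representer is the reciprocal of the product of the treatment propensity $\pi_0$ and the selection propensity $\rho_0$, so neither propensity has to be modelled. The dynamic one (Theorem 5.7) assumes smoothness of $\gamma_0$, of each propensity separately, and of the conditional mean embedding $\mu_0$ of the follow-up covariates. He remarks in both cases that one object should be allowed to lie outside the reproducing kernel Hilbert space (RKHS).

We ask how far these hypotheses can be relaxed, and in particular whether the representer can replace the two propensities in the dynamic model. Table 1 gives the answer for all 32 subsets of the five conditions. Its first row is our main result. Its last row shows that the pair $(\gamma_0,\alpha_0)$ of the static theorem gives no rate at all.

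**Table 1. Minimax risk under dynamic sample selection, in the worst case over kernels**

| Objects assumed smooth | Risk | Section |
|---|---|---|
| $(\alpha_0,\mu_0)$ | $n^{-\min(1/2,\beta_0)+o(1)}$ | 4 |
| $(\gamma_0,\mu_0)$, $(\gamma_0,\pi_0)$, $(\pi_0,\rho_0)$, $(\alpha_0,\pi_0)$, $(\alpha_0,\rho_0)$, or any three or more | $n^{-1/2}$ | 5 |
| $(\gamma_0,\alpha_0)$, $(\gamma_0,\rho_0)$, $(\mu_0,\pi_0)$, $(\mu_0,\rho_0)$, or at most one | bounded away from zero | 5 |

The table assumes bounded outcomes, bounded continuous kernels, and strict overlap. Our overlap assumption includes a condition on the follow-up covariates that Singh does not impose. The lower bounds satisfy it, and require a large enough radius and a small enough overlap constant.

### 1.1. Preview

Suppose that $\alpha_0$ and $\mu_0$ are smooth and $\gamma_0$ is merely bounded. Smoothness of $\alpha_0$ lets the analyst replace $\gamma_0$ by a ridge approximation with penalty $\lambda$, at the cost of a bias $\lambda^{c_\alpha/2}$ in the counterfactual mean. The approximation may have RKHS norm $\lambda^{-1/2}$. In the static model this norm is harmless, because the approximation is simply averaged over the sample.

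In the dynamic model it must first be integrated against the embedding. Even an undersmoothed estimate of the embedding has bias about $n^{-c_\mu/2}$, and this bias is multiplied by the norm. The total is
$$\lambda^{c_\alpha/2}+\lambda^{-1/2}n^{-c_\mu/2},$$
whose minimum has order $n^{-\beta_0}$.

Our first contribution is an estimator that attains this bias, up to a logarithm, with stochastic error $n^{-1/2}$.

Our second and main contribution is to prove that the exponent cannot be improved. A high frequency perturbation in the follow-up covariate is nearly invisible to the embedding norm, so it can vary quickly with the baseline covariates. We correlate it with the treatment propensity through a chain of $J$ covariates. To first order, the data reveal the correlation only through clusters of observations that contain a near tie in every one of the $J$ coordinates. Such clusters are rare.

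Section 2 discusses related work and Section 3 fixes the RKHS notation. Section 4 treats the pair $(\alpha_0,\mu_0)$, and Section 5 the other subsets. Section 6 concludes. Proofs are in the appendices.

## 2. Related work

**Dynamic sample selection.** Bia, Huber and Lafférs (2024) give the identification formula and a multiply robust moment. Singh (2021) verifies their product rate conditions using the sequential embedding of Singh, Xu and Gretton (2021). Chernozhukov, Newey, Singh and Syrgkanis (2022) avoid explicit propensities by estimating one Riesz representer per stage. Their first representer is $1/\pi_0$, which must itself be learned. These works give sufficient conditions. In our main model neither propensity is assumed smooth.

**RKHS estimation of functionals.** In one stage problems, kernel balancing attains $n^{-1/2}$ with a smooth regression and an arbitrary propensity (Kallus, 2020; Hirshberg, Maleki and Zubizarreta, 2019). Minimax results exist for the embedding itself (Li et al., 2022) and for one stage dose response curves (Kim and Wang, 2026). Our estimator borrows undersmoothing from Hirshberg et al. and separate folds from Newey and Robins (2018). It also uses online kernel regression (Kivinen, Smola and Williamson, 2004), a leverage argument (Bach, 2017), and extrapolation in the ridge penalty (Bach, 2021).

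**Lower bounds.** Robins and Ritov (1997) show that rough nuisances preclude consistency uniformly over the model. The last row of Table 1 uses their device. Robins et al. (2009) obtain rates slower than $n^{-1/2}$ for a missing-at-random mean over Hölder classes, and our construction with $J=1$ is a mixture of their type. Their slow rates concern classes with too few derivatives to be Donsker. Ours occur although both restricted objects lie in balls of RKHSs with bounded kernels.

Unknown designs are a known obstacle in functional estimation (Kong and Valiant, 2018; see also Hou and Li, 2026), and Kong and Valiant's phenomenon motivated our chain. Decomposing a sample into clusters of near ties appears in Shen et al. (2020). Recent lower bounds for black box learners (Bonvini et al., 2024; Hu and Simchi-Levi, 2026) concern one stage functionals.

**Multiple robustness.** The middle row of Table 1 is what sequential double robustness leads one to expect (Luedtke et al., 2017; Rotnitzky, Robins and Babino, 2017). Calibration is used for doubly robust inference by van der Laan, Luedtke and Carone (2024). To complete the table, we prove that row with the defensive forecasting method of Vovk et al. (2005).

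To our knowledge, earlier work does not contain (i) a rate under smoothness of only the representer and the embedding, (ii) a matching lower bound, or (iii) the resulting threshold for the parametric rate.

## 3. RKHS assumptions

Baseline covariates $X$ and follow-up covariates $M$ take values in Polish spaces. Write $W=(X,M)$.

**RKHS regularity.** The kernels $k_{\mathcal X}$ and $k_{\mathcal M}$ are continuous and bounded by one. Their RKHSs are $\mathcal H_{\mathcal X}$ and $\mathcal H_{\mathcal M}$, and $\mathcal H=\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal M}$. Every feature map is denoted by $\phi$.

**Smoothness.** For a measure $P$ of mass at most one, let $T_P=\int\phi\otimes\phi\,dP$. For $c\in[1,2]$, set
$$\|f\|_{c,P}=\min\{\|g\|:\ f=T_P^{(c-1)/2}g\ \ P\text{-a.e.}\},$$
where $g$ ranges over the RKHS and the minimum of the empty set is infinite. In terms of the eigenvalues $\lambda_j$ and the $L^2(P)$ coefficients $f_j$, this is the usual source norm $(\sum_j f_j^2/\lambda_j^c)^{1/2}$. We identify $f$ with its RKHS representative, whose RKHS norm is at most $\|f\|_{c,P}$.

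The upper bounds hold for all such kernels. The lower bounds use the following ones. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with its uniform probability measure.

**Definition 3.1 (Periodic kernels).** Fix $b\ge1$ and $p\in\{1,2,\dots,\infty\}$. Let $X=(V,U)\in\{0,1\}\times\mathbb T^p$ and $M\in\mathbb T$, with
$$k_{\mathcal X}(x,x')\propto 1_{v=v'}\prod_{l=1}^p\Big[1+\sum_{j\ne0}\Big\{\frac{2^{-l}}{|j|\log^2(2+|j|)}\Big\}^{b}e^{ij(u_l-u_l')}\Big],\qquad k_{\mathcal M}(m,m')=\sum_{j\in\mathbb Z}\sigma_je^{ij(m-m')}.$$
Both kernels are normalized to equal one on the diagonal. We require $\sigma_j=\sigma_{-j}>0$ and $\log\sigma_{j+1}/\log\sigma_j\to1$ as $j\to\infty$.

All Fourier coefficients are positive, so both kernels are characteristic. Up to logarithms, the periodic factors of $k_{\mathcal X}$ are Sobolev kernels of order $b/2$. The kernel $k_{\mathcal M}$ may be a periodic Sobolev kernel of any order, or a periodic Gaussian kernel.

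## 4. Smooth representer and embedding

### 4.1. Causal parameter

The analyst observes $n$ independent copies of $(SY,S,D,X,M)$, with binary treatment $D$ and selection indicator $S$. Let $B=DS$, and let $Q(\cdot|x)$ be the law of $M$ given $D=1$ and $X=x$. Define
$$\pi_0(x)=\mathbb P(D=1|x),\qquad \rho_0(w)=\mathbb P(S=1|D=1,w),\qquad \gamma_0(w)=\mathbb E(Y|B=1,w),$$
$$\alpha_0(w)=\frac1{\pi_0(x)\rho_0(w)},\qquad \mu_0(x)=\int\phi(m)\,Q(dm|x),\qquad \omega_0(x)=\int\gamma_0(x,m)\,Q(dm|x).$$

The target is $\theta_0=\mathbb E\{\omega_0(X)\}$. It equals $\mathbb E\{Y^{(1)}\}$ under no interference, overlap, $\{Y^{(d)}\}\perp D\mid X$, and $\{Y^{(d)}\}\perp S\mid D,X,M$ (Singh, 2021, Theorem 5.1). Apart from overlap, these conditions do not restrict the observed law.

The function $\alpha_0$ is the Riesz representer in the sense that
$$\Gamma(f):=\iint f(x,m)\,Q(dm|x)\,\mathbb P_X(dx)=\mathbb E\{B\alpha_0(W)f(W)\},\qquad\theta_0=\Gamma(\gamma_0).\tag{4.1}$$

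### 4.2. Models

Fix $\epsilon>0$, $R\ge1$, $b\ge1$, and exponents $c_\gamma,c_\alpha,c_\mu,c_\pi,c_\rho\in[1,2]$. Write $\mathbb P_W^B=\mathbb P(B=1,W\in\cdot)$, and define $\mathbb P_W^D$ and $\mathbb P_X^D$ likewise. Let $T=T_{\mathbb P_X^D}$, and let $\|\cdot\|_2$ be the norm of $L^2(\mathbb P_W^B)$.

**Assumption 1 (Boundedness and overlap).** Almost surely,

1. $|Y|\le1$, and $\pi_0,\rho_0\in[\epsilon,1-\epsilon]$;
2. $\epsilon\le dQ(\cdot|X)/d\nu\le1/\epsilon$ for some unknown probability measure $\nu$.

Part two is the additional overlap condition. Only the upper bounds for $(\alpha_0,\mu_0)$ and $(\alpha_0,\rho_0)$ use it.

**Assumption 2 (Effective dimension).** For all $x$ and all $t>0$, $\langle\phi(x),(T+t)^{-1}\phi(x)\rangle\le Rt^{-1/b}$.

This holds automatically when $b=1$, which is the case reported in Table 1.

**Definition 4.1 (Smoothness conditions).** The five conditions are

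- $(\gamma)$: $\|\gamma_0\|_{c_\gamma,\mathbb P_W^B}\le R$;
- $(\alpha)$: $\|\alpha_0\|_{c_\alpha,\mathbb P_W^B}\le R$;
- $(\mu)$: $\mu_0(X)=E\,T^{(c_\mu-1)/2}\phi(X)$ almost surely, for some $E:\mathcal H_{\mathcal X}\to\mathcal H_{\mathcal M}$ with Hilbert–Schmidt norm at most $R$;
- $(\pi)$: $\|\pi_0\|_{c_\pi,\mathbb P_X}\le R$;
- $(\rho)$: $\|\rho_0\|_{c_\rho,\mathbb P_W^D}\le R$.

For a set $\mathcal I$ of these conditions, $\mathcal P(\mathcal I)$ consists of the laws that satisfy them together with Assumptions 1 and 2.

These are Assumptions 5, 8, 6 and 14 of Singh (2021), written for the treated arm with indicator kernels for $S$ and $D$. The representer condition is carried over from his static model.

We also allow the regression to be partially smooth. For $a\in[0,1]$, let $\mathcal P_a$ consist of the laws in $\mathcal P(\{\alpha,\mu\})$ such that
$$\inf_{f\in\mathcal H}\big\{\|f-\gamma_0\|_2^2+t\|f\|_{\mathcal H}^2\big\}\le R^2t^a\qquad\text{for all }t\in(0,1].\tag{4.2}$$
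A source condition with exponent $a$ implies (4.2). For $a=0$ the condition is vacuous, so $\mathcal P_0=\mathcal P(\{\alpha,\mu\})$.

Define the minimax risk and the exponent
$$\mathcal R_n(\mathcal P)=\inf_{\hat\theta}\sup_{\mathbb P\in\mathcal P}\mathbb E|\hat\theta-\theta_0|,\qquad \beta_a=\frac{b\,c_\mu\,(a+c_\alpha)}{2(1+c_\alpha)}.$$

### 4.3. Algorithm

**Algorithm 4.2 (Undersmoothed sequential embedding).** Take three disjoint folds of size $N=\lfloor n/3\rfloor$. Set
$$\lambda'=(20R\log N/N)^b,\qquad \lambda=\max\big\{(\lambda')^{c_\mu/(1+c_\alpha)},\,N^{-1/(a+c_\alpha)}\big\},\qquad\eta=\lambda^a/2.$$

1. On the first fold, for each $\ell\in\{\lambda,2\lambda\}$, start from $g_0=0$ and iterate
$$g_t=(1+\eta\ell)^{-1}\big[g_{t-1}+\eta B_t\{Y_t-g_{t-1}(W_t)\}\phi(W_t)\big].$$
Let $\bar g^{\ell}=N^{-1}\sum_{t=1}^Ng_{t-1}$ and $\hat g=2\bar g^{\lambda}-\bar g^{2\lambda}$.
2. On the treated observations of the second fold, form the kernel matrix $K_{XX}$ and the weights $\kappa(x)=(K_{XX}+N\lambda'I)^{-1}K_{Xx}$. Let $\hat\omega(x)=\sum_i\kappa_i(x)\hat g(x,M_i)$.
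3. Let $\hat\theta$ be the average of $\hat\omega(X_i)$ over the third fold, clipped to $[-1,1]$.

The algorithm estimates neither the propensities nor the representer. Its tuning uses $(a,b,c_\alpha,c_\mu,R)$.

### 4.4. Guarantees: Upper bound

**Theorem 4.3 (Upper bound).** For any continuous kernels bounded by one and any $n\ge6$, Algorithm 4.2 satisfies
$$\sup_{\mathbb P\in\mathcal P_a}\mathbb E|\hat\theta-\theta_0|\le C\Big\{n^{-1/2}+\Big(\frac{\log n}{n}\Big)^{\beta_a}\Big\},$$
where $C$ depends only on $(\epsilon,R,a,b,c_\alpha,c_\mu)$.

The proof is in Appendix A.

**Remark 4.1 (Static model).** Without follow-up covariates, Step 2 is unnecessary, since $\Gamma(\hat g)$ can be estimated by averaging $\hat g$ over an independent fold. Lemma A.1 with $a=0$ and $\lambda=N^{-1/c_\alpha}$ then gives the rate $n^{-1/2}$ under $(\alpha)$ alone.

### 4.5. Guarantees: Lower bound

**Theorem 4.4 (Lower bound).** Use the kernels of Definition 3.1. Let $\epsilon\le1/8$ and $R\ge R_0$, where $R_0$ depends only on the kernels. Then $\mathcal R_n(\mathcal P_a)\gtrsim n^{-1/2}$. If $\beta_a<1/2$, then also
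$$\mathcal R_n(\mathcal P_a)\ge n^{-\beta_a\frac{p+1}{p+2\beta_0}-o(1)},\tag{4.3}$$
where the fraction is read as one when $p=\infty$.

The proof is in Appendix B. Combining the two theorems gives the main result.

**Corollary 4.5 (Sharp exponent and threshold).** Take the kernels, $\epsilon$, and $R$ as in Theorem 4.4.

1. If $p=\infty$, then $\mathcal R_n(\mathcal P_a)=n^{-\min(1/2,\beta_a)+o(1)}$ for every $a\in[0,1]$.
2. For every $p\ge1$, $\mathcal R_n(\mathcal P_0)\asymp n^{-1/2}$ if $bc_\mu>1+1/c_\alpha$. If $bc_\mu<1+1/c_\alpha$, the risk exceeds $n^{-1/2}$ by a positive power of $n$.
3. In particular, when $b=1$ and $c_\alpha=c_\mu=c$, the threshold in part two is $c=(1+\sqrt5)/2$.

For part two, note that $\beta_0(p+1)/(p+2\beta_0)<1/2$ exactly when $\beta_0<1/2$.

Poor overlap plays no role in (4.3). In the construction, both propensities tend uniformly to $1/2$ and the covariate density tends uniformly to a constant. The regression is the same under all hypotheses, so revealing it would not help. The exponent also does not involve the spectrum of $k_{\mathcal M}$, so a Gaussian kernel for the follow-up covariate gives the same exponent as a Sobolev kernel.

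## 5. Other smoothness conditions

### 5.1. Algorithm

We evaluate the multiply robust moment of Bia et al. (2024) at sequential forecasts of the nuisances.

**Algorithm 5.1 (Calibrated moment).** Process the observations in order, and let $C_1=1+2/\epsilon$. After seeing $X_t$, choose $\hat\pi_t\in[\epsilon,1]$ and $\hat\omega_t\in[-C_1,C_1]$. After also seeing $(D_t,M_t)$, choose $\hat\rho_t\in[\epsilon,1]$ and $\hat\gamma_t\in[-1,1]$. Put
$$\tilde Y_t=\hat\gamma_t+\frac{S_t(Y_t-\hat\gamma_t)}{\hat\rho_t},\qquad \psi_t=\hat\omega_t+\frac{D_t(\tilde Y_t-\hat\omega_t)}{\hat\pi_t},\qquad \tilde\theta=\frac1n\sum_{t=1}^n\psi_t.$$

To specify the choices, attach to $(\hat\pi_t,\hat\omega_t,\hat\rho_t,\hat\gamma_t)$ the respective residuals
$$r_{1t}=D_t-\hat\pi_t,\quad r_{2t}=D_t(\tilde Y_t-\hat\omega_t),\quad r_{3t}=D_t(S_t-\hat\rho_t),\quad r_{4t}=B_t(Y_t-\hat\gamma_t).$$
With $v_t=(1,\phi(X_t),\hat\pi_t,1/\hat\pi_t,\hat\omega_t)$, define the features
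$$\Phi_{1t}=\Phi_{2t}=v_t^{\otimes6},\qquad\Phi_{3t}=\Phi_{4t}=(v_t,\phi(W_t),\hat\rho_t,1/\hat\rho_t,\hat\gamma_t)^{\otimes6}.$$
Let $F_{it}=\sum_{s<t}r_{is}\langle\Phi_{is},\Phi_{it}\rangle$. Choose the forecasts so that the $i$th is at the top of its interval if $F_{it}>0$, and at the bottom if $F_{it}<0$.

Appendix C shows that such choices exist.

### 5.2. Guarantees

**Theorem 5.2 (Remaining subsets).**

1. Suppose $\mathcal I$ contains $\{\gamma,\mu\}$, $\{\gamma,\pi\}$, $\{\pi,\rho\}$, $\{\alpha,\pi\}$, or $\{\alpha,\rho\}$. For any continuous kernels bounded by one, $\sup_{\mathcal P(\mathcal I)}\mathbb E|\tilde\theta-\theta_0|\le Cn^{-1/2}$, where $C$ depends only on $(\epsilon,R)$. With the kernels, $\epsilon$, and $R$ of Theorem 4.4, this rate is optimal.
2. Suppose $\mathcal I$ is contained in $\{\gamma,\alpha\}$, $\{\gamma,\rho\}$, $\{\mu,\pi\}$, or $\{\mu,\rho\}$. With the kernels, $\epsilon$, and $R$ of Theorem 4.4, $\mathcal R_n(\mathcal P(\mathcal I))\ge1/64$ for every $n$.

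The lower bounds are proved in Appendix B and the upper bound in Appendix C.

Every set of three conditions contains a pair from part one, so $\{\alpha,\mu\}$ is the only subset not covered. The estimator $\tilde\theta$ does not depend on $\mathcal I$. Thus any one of the four smoothness conditions in Singh's dynamic theorem can be dropped without losing the rate, and the analyst need not know which. This statement concerns the rate only; we do not claim Gaussian approximation or efficiency.

## 6. Conclusion

Under dynamic sample selection, a smooth Riesz representer is a weaker assumption than two smooth propensities. Paired with a smooth regression, it gives no rate. Paired with a smooth embedding, it gives the worst case exponent $\min(1/2,\beta_0)$, in which the two source exponents multiply.

Two questions remain open. For finite $p$, we locate the threshold when the regression is unrestricted, but our bounds on the exponent below the threshold do not meet. At $\beta_a=1/2$, they differ by a factor $\sqrt{\log n}$.

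## Appendix A. Upper bound proof

In this appendix, $C$ depends only on $(\epsilon,R,a,b,c_\alpha,c_\mu)$. Because of clipping, we may assume that $n$ is large.

### A.1. Lemmas

**Lemma A.1 (Regression step).** Suppose Assumption 1(1), $(\alpha)$, and (4.2) hold. If $N^{-1/(1+a)}\le\lambda\le1$ and $\eta=\lambda^a/2$, then
$$\mathbb E\|\hat g\|_2^2\le C,\qquad\mathbb E\|\hat g\|_{\mathcal H}^2\le C\lambda^{a-1},\qquad \mathbb E|\Gamma(\hat g)-\theta_0|\le C\{\lambda^{(a+c_\alpha)/2}+N^{-1/2}\}.$$

*Proof.* Choose $f$ with $\|f-\gamma_0\|_2^2+\lambda\|f\|_{\mathcal H}^2\le2R^2\lambda^a$. Fix $\ell$. Write $r_t=B_t\{Y_t-g_{t-1}(W_t)\}$ and
$$y_t=g_{t-1}+\eta r_t\phi(W_t)=(1+\eta\ell)g_t.$$
Let $\mathbb E_{t-1}$ denote expectation given the earlier observations. Then
$$\mathbb E_{t-1}r_t^2\le1+\|g_{t-1}-\gamma_0\|_2^2,\qquad 2\,\mathbb E_{t-1}\{r_t(g_{t-1}-f)(W_t)\}\le\|f-\gamma_0\|_2^2-\|g_{t-1}-\gamma_0\|_2^2.$$
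Since $\eta\le1/2$, expanding the square gives
$$\mathbb E_{t-1}\|y_t-f\|_{\mathcal H}^2\le\|g_{t-1}-f\|_{\mathcal H}^2-\tfrac\eta2\|g_{t-1}-\gamma_0\|_2^2+\eta\|f-\gamma_0\|_2^2+\eta^2.$$
On the other hand,
$$\|y_t-f\|_{\mathcal H}^2\ge\|g_t-f\|_{\mathcal H}^2+2\eta\ell\langle g_t,g_t-f\rangle\ge\|g_t-f\|_{\mathcal H}^2+\eta\ell(\|g_t\|_{\mathcal H}^2-\|f\|_{\mathcal H}^2).$$
Sum over $t$, divide by $\eta N$, and use $1/(\eta N)\le2\lambda$. This yields
$$\frac{\mathbb E\|g_N\|_{\mathcal H}^2}{\eta N}+\frac1N\sum_{t=1}^N\mathbb E\big\{\|g_{t-1}-\gamma_0\|_2^2+\lambda\|g_t\|_{\mathcal H}^2\big\}\le C\lambda^a.\tag{A.1}$$
By convexity,
$$\mathbb E\{\|\bar g^\ell-\gamma_0\|_2^2+\lambda\|\bar g^\ell\|_{\mathcal H}^2\}\le C\lambda^a,\tag{A.2}$$
which proves the first two claims.

The recursion telescopes to
$$\frac1N\sum_{t=1}^Nr_t\phi(W_t)=\ell\bar g^\ell+\frac{1+\eta\ell}{\eta N}g_N.$$
Take the inner product with $\alpha_0$. By (4.1), $\mathbb E_{t-1}\{r_t\alpha_0(W_t)\}=\theta_0-\Gamma(g_{t-1})$. By (A.1), the average of the martingale differences and the term in $g_N$ each have $L^1$ norm at most $CN^{-1/2}$. Hence
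$$\mathbb E\big|\theta_0-\Gamma(\bar g^\ell)-\ell\langle\alpha_0,\bar g^\ell\rangle\big|\le CN^{-1/2}.$$

Let $\Delta=\bar g^\lambda-\bar g^{2\lambda}$. Up to an error of the same order, $\theta_0-\Gamma(\hat g)$ equals $2\lambda\langle\alpha_0,\Delta\rangle$. For $c\in[1,2]$ and $s\ge0$,
$$s^{c-1}\le\lambda^{c-2}(s+\lambda).\tag{A.3}$$
So $(\alpha)$ gives
$$\langle\alpha_0,\Delta\rangle^2\le R^2\lambda^{c_\alpha-2}\big(\|\Delta\|_2^2+\lambda\|\Delta\|_{\mathcal H}^2\big).$$
By (A.2), the right side has expectation at most $C\lambda^{a+c_\alpha-2}$. ∎

Let $\hat T=N^{-1}\sum_iD_i\phi(X_i)\otimes\phi(X_i)$, computed on the second fold. Put $\mathcal N=R(\lambda')^{-1/b}=N/(20\log N)$.

**Lemma A.2 (Covariance comparison).** Under Assumption 2, for large $N$, the event $\mathcal A=\{T+\lambda'\preceq2(\hat T+\lambda')\}$ has probability at least $1-8/N$.

*Proof.* We use Theorem 7.7.1 of Tropp (2015). Let $Z_i$ be independent centered Hermitian matrices with $Z_i\preceq I$ and $\sum_i\mathbb EZ_i^2\preceq\mathsf V$. Then, for $s\ge\|\mathsf V\|^{1/2}+1/3$,
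$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_iZ_i\Big)\ge s\Big\}\le\frac{4\operatorname{tr}\mathsf V}{\|\mathsf V\|}\exp\Big(-\frac{s^2/2}{\|\mathsf V\|+s/3}\Big).$$

Put $u_i=D_i(T+\lambda')^{-1/2}\phi(X_i)$, $\Sigma=\mathbb E(u_i\otimes u_i)$, and $Z_i=\Sigma-u_i\otimes u_i$. Then $\|u_i\|^2\le\mathcal N$, $\Sigma\preceq I$, $\operatorname{tr}\Sigma\le\mathcal N$, and $\mathbb EZ_i^2\preceq\mathcal N\Sigma$. Let $\mathsf V$ be $N\mathcal N$ times the operator obtained from $\Sigma$ by raising its top eigenvalue to one.

With $s=N/2$, the bound is at most $8Ne^{-N/(10\mathcal N)}=8/N$. The same bound holds for every finite dimensional compression of the $u_i$, and passes to the limit along increasing subspaces. Outside the exceptional event, $T-\hat T\preceq(T+\lambda')/2$. ∎

### A.2. Main result

*Proof of Theorem 4.3.* Condition on $\hat g$ and on the pairs $(X_i,D_i)$ of the second fold, and work on $\mathcal A$. The weights, extended by zero to untreated observations, are
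$$\kappa_i(x)=N^{-1}D_i\langle\phi(X_i),(\hat T+\lambda')^{-1}\phi(x)\rangle.$$
For every $v\in\mathcal H_{\mathcal X}$,
$$\sum_iN^{-2}D_i\langle\phi(X_i),(\hat T+\lambda')^{-1}v\rangle^2\le\frac2N\langle v,(T+\lambda')^{-1}v\rangle.\tag{A.4}$$

Let $\bar\mu(x)=\sum_i\kappa_i(x)\mu_0(X_i)$. Decompose $\hat\omega=\omega_1+\omega_2+\omega_3$, where
$$\omega_1(x)=\langle\hat g(x,\cdot),\mu_0(x)\rangle,\qquad\omega_2(x)=\langle\hat g(x,\cdot),\bar\mu(x)-\mu_0(x)\rangle,$$
$$\omega_3(x)=\sum_i\kappa_i(x)\Big\{\hat g(x,M_i)-\int\hat g(x,m)\,Q(dm|X_i)\Big\}.$$

*Leading term.* We have $\int\omega_1\,d\mathbb P_X=\Gamma(\hat g)$ and $\|\omega_1\|_{L^2(\mathbb P_X)}\le C\|\hat g\|_2$.

*Bias.* By $(\mu)$,
$$\bar\mu(x)-\mu_0(x)=-\lambda'E\,T^{(c_\mu-1)/2}(\hat T+\lambda')^{-1}\phi(x).$$
On $\mathcal A$, the operator $(T+\lambda')^{1/2}(\hat T+\lambda')^{-1}(T+\lambda')^{1/2}$ has norm at most two. Together with (A.3), applied with $\lambda'$, this gives
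$$\int\|\bar\mu-\mu_0\|^2\,d\mathbb P_X^D=(\lambda')^2\big\|E\,T^{(c_\mu-1)/2}(\hat T+\lambda')^{-1}T^{1/2}\big\|_{HS}^2\le4R^2(\lambda')^{c_\mu}.$$
Since $\|\hat g(x,\cdot)\|_{\mathcal H_{\mathcal M}}\le\|\hat g\|_{\mathcal H}$, we obtain $\|\omega_2\|_{L^2(\mathbb P_X)}\le C\|\hat g\|_{\mathcal H}(\lambda')^{c_\mu/2}$.

*Noise.* The summands of $\omega_3$ are conditionally independent and centered. By (A.4), $\sum_i\kappa_i(x)^2\le2\mathcal N/N\le1$. Since $Q(\cdot|X_i)\le\nu/\epsilon$,
$$\mathbb E\|\omega_3\|_{L^2(\mathbb P_X)}^2\le\epsilon^{-1}\|\hat g\|_{L^2(\mathbb P_X\otimes\nu)}^2\le C\|\hat g\|_2^2.$$

Next let $v_m=\int\hat g(x,m)\phi(x)\,d\mathbb P_X$. For every $f\in\mathcal H_{\mathcal X}$, Cauchy–Schwarz gives
$$\langle v_m,f\rangle^2\le\epsilon^{-1}\|\hat g(\cdot,m)\|_{L^2(\mathbb P_X)}^2\langle f,Tf\rangle.$$
Hence $\langle v_m,(T+\lambda')^{-1}v_m\rangle\le\epsilon^{-1}\|\hat g(\cdot,m)\|_{L^2(\mathbb P_X)}^2$. Using (A.4) again,
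$$\mathbb E\Big(\int\omega_3\,d\mathbb P_X\Big)^2\le\frac1\epsilon\int\sum_i\Big\{\int\kappa_i(x)\hat g(x,m)\,d\mathbb P_X\Big\}^2d\nu(m)\le\frac CN\|\hat g\|_2^2.$$

*Conclusion.* Averaging over the third fold adds an expected absolute error of at most $N^{-1/2}\|\hat\omega\|_{L^2(\mathbb P_X)}$. Lemma A.1 applies because $c_\alpha\ge1$. With Lemma A.2 and clipping, we obtain
$$\mathbb E|\hat\theta-\theta_0|\le C\big\{N^{-1/2}+\lambda^{(a+c_\alpha)/2}+\lambda^{(a-1)/2}(\lambda')^{c_\mu/2}\big\}.$$
By the choice of $\lambda$, the third term is at most the second. The second is at most $N^{-1/2}+(\lambda')^{\beta_a/b}$. ∎

## Appendix B. Lower bound proofs

In every law below, $Y\in\{-1,1\}$. Given $D=0$, the variables $(M,S,Y)$ are uniform and independent of each other and of $X$. We write $q(m|x)$ for the density of $Q$, and take $\nu$ to be uniform.

### B.1. Lemmas

**Lemma B.1 (Two priors).** Suppose one prior gives mass at least $1-\zeta$ to laws in $\mathcal P$ with $\theta_0\ge\Delta$, and another does so to laws in $\mathcal P$ with $\theta_0\le-\Delta$. If the two mixtures of $n$ observations are within total variation $v$, then $\mathcal R_n(\mathcal P)\ge\Delta(1-v-2\zeta)/2$.

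*Proof.* The two error probabilities of the test based on the sign of $\hat\theta$ sum to at least $1-v$. By Markov's inequality, each is at most $\zeta+\Delta^{-1}\sup_{\mathcal P}\mathbb E|\hat\theta-\theta_0|$. ∎

For the kernels of Definition 3.1, let $\hat k$ denote Fourier coefficients. Write $|f|_c=(\sum|\hat f|^2/\hat k^c)^{1/2}$ for the source norm under the uniform measure.

**Lemma B.2 (Change of measure).** Suppose each measure appearing in Definition 4.1 is at least $1/50$ times the uniform measure.

1. Assumption 2 holds once $R$ exceeds a constant depending only on the kernels.
2. The source norm of a continuous $f$ is at most $8|f|_c$.
3. If $\mu_0(x)=\sum_if_i(x)v_i$ with continuous $f_i$ and $v_i\in\mathcal H_{\mathcal M}$, then $(\mu)$ holds with radius $8\sum_i|f_i|_{c_\mu}\|v_i\|$.

*Proof.* Let $T_*$ be the covariance operator of the uniform measure, so that $T_P\succeq T_*/50$. Then
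$$\langle\phi(x),(T+t)^{-1}\phi(x)\rangle\le50\sum\min(1,\hat k_{\mathcal X}/t)\le50\,t^{-1/b}\sum\hat k_{\mathcal X}^{1/b}.$$
The last sum is a constant times $\prod_l(1+C2^{-l})$, which is finite.

The Löwner–Heinz inequality gives $T_*^{c-1}\preceq50\,T_P^{c-1}$ for $c\in[1,2]$. By Douglas's factorization lemma, $T_*^{(c-1)/2}=T_P^{(c-1)/2}A$ with $\|A\|\le\sqrt{50}<8$. Parts two and three follow. ∎

The next lemma describes the chain. Fix $J\ge1$ and $\tau\in(0,1/2)$. Let $\Sigma$ be the $J\times J$ matrix with ones on the diagonal, $\tau$ on the two adjacent diagonals, and zeros elsewhere. For $d\in\{0,1\}$, let $\varphi_d$ be the density of $N(d\tau e_1,\Sigma)$. Let $\varphi$ be the standard normal density on $\mathbb R^J$. Define
$$f_d=\frac{\varphi_d}{\varphi},\qquad h(z)=e_J^\top\Sigma^{-1}z,\qquad s=-\tau\,e_J^\top\Sigma^{-1}e_1=\frac{(-\tau)^J}{\det\Sigma}.$$

**Lemma B.3 (Cutting the chain).** Fix $l\le J$ and integrate out $z_l$ against the standard normal law. Each of $1,f_0,f_1$ becomes a function that is even in the block $z_{>l}$. Each of $f_0h$ and $f_1(h+s)$ becomes a function that is odd in that block, and is zero if $l=J$.

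*Proof.* Since $\Sigma$ is tridiagonal, the blocks $z_{<l}$ and $z_{>l}$ are independent under $\varphi_d$, and $z_{>l}$ is centered. Thus
$$\int\varphi_d\,dz_l=\varphi_d^<(z_{<l})\,\varphi^>(z_{>l})$$
with $\varphi^>$ even. Moreover, $\varphi_d\cdot(h+ds)=-\partial_J\varphi_d$. Its integral over $z_l$ is zero if $l=J$. Otherwise it is $-\varphi_d^<\,\partial_J\varphi^>$, which is odd in $z_{>l}$. Dividing by the standard normal density of the remaining coordinates preserves parity. ∎

### B.2. Main results

*Proof of the parametric lower bounds.* Take uniform covariates, $\pi_0=\rho_0=1/2$, and $\gamma_0=\pm n^{-1/2}/2$. All five objects are constant, so both laws lie in every model considered when $R_0$ is large. The Kullback–Leibler divergence between the two samples is at most $3/16$. Pinsker's inequality and Lemma B.1 give the bound $\gtrsim n^{-1/2}$ in Theorems 4.4 and 5.2. ∎

*Proof of (4.3).* Since $\beta_0\le\beta_a<1/2$, we have $\beta_0\in[1/4,1/2)$ and $bc_\mu<2$. Fix a finite $J\le p$ and a number
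$$r>\frac{J+1}{J+2\beta_0}>1.$$
Constants may now depend on $J$, $r$, the exponents, and the kernels. Put $K=\lceil n^r\rceil$, $L=\log n$, and $\tau=L^{-3}$. Then $|s|\sim L^{-3J}$. Uniformly on $[-L,L]^J$, we have $f_d=1+O(\tau L^2)=1+o(1)$, and $|h|\le2L$ for large $n$.

The condition on $(\sigma_j)$ lets us choose $j\ge1$ such that
$$\sigma:=\sigma_j=K^{-bc_\mu/(1+c_\alpha)+o(1)}.$$
Let $\chi(m)=\cos(jm)$ and
$$\delta=\min\big\{\sigma^{c_\alpha/2},\ \sigma^{-1/2}L^{-2}(K\log^2K)^{-bc_\mu/2}\big\}=K^{-\beta_0+o(1)}.$$

**Step 1: the priors.** Take a smooth function $\psi$, supported in $(-1,1)$, with $\sum_{i\in\mathbb Z}\psi(\cdot-i)^2=1$. Let $\xi_{li}$ be independent standard normal variables, for $l\le J$ and $i$ modulo $K$. For $u\in\mathbb T$, set
$$G_l(u)=\sum_{i\in\mathbb Z}\xi_{li}\,\psi\Big(\frac{Ku}{2\pi}-i\Big).$$
Each $G_l(u)$ is standard normal. Points more than $4\pi/K$ apart involve disjoint sets of the $\xi_{li}$.

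Let $z=z(U)$ be the vector $(G_l(U_l))_{l\le J}$, with each coordinate clipped to $[-L,L]$. Given $\xi$ and a sign $\pm$, let $U$ be uniform and put
$$\mathbb P(V=1|U)=\tfrac12f_0(z),\qquad\pi_0=\tfrac12\{f_1(z)/f_0(z)\}^V,\qquad\gamma_0=\tfrac12\sigma^{a/2}\chi(m),$$
$$q(m|x)=1\pm\delta V\{h(z)+s\}\chi(m),\qquad\alpha_0=4\{1\pm\delta Vs\chi(m)\},\qquad\rho_0=\frac1{\pi_0\alpha_0}.$$
Uniformly, $\mathbb P(V=1|U)$, $\pi_0$, and $\rho_0$ tend to $1/2$, and $q$ tends to one. For large $n$ these are therefore probability laws that satisfy Assumption 1 and the hypothesis of Lemma B.2.

**Step 2: smoothness.** First, $|\alpha_0-4|_{c_\alpha}\le C\delta|s|\sigma^{-c_\alpha/2}=o(1)$.

To check (4.2), take $f=0$ when $t\ge\sigma$, which gives the bound $\sigma^a\le t^a$. When $t<\sigma$, take $f=\gamma_0$, which gives $Ct\sigma^{a-1}\le Ct^a$ with $C$ depending only on the kernels.

The event $\{\max|\xi_{li}|\le L/2\}$ has probability tending to one. On it no clipping occurs, $\|G_l\|_\infty\le L$, and $\|G_l'\|_\infty\le CLK$. Since $bc_\mu<2$, every integer frequency $i$ satisfies
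$$\{|i|\log^2(2+|i|)\}^{bc_\mu}\le C(K\log^2K)^{bc_\mu}(1+i^2/K^2).$$
The function $h(z)$ is a linear combination of the $G_l(U_l)$ with bounded coefficients. Parseval's identity therefore gives
$$\big|V\{h(z)+s\}\big|_{c_\mu}\le CL(K\log^2K)^{bc_\mu/2}.$$
The embedding is
$$\mu_0(x)=\int\phi(m)\,dm\pm\delta V\{h(z)+s\}\int\chi(m)\phi(m)\,dm,$$
and the last integral has squared norm $\sigma/2$. By the choice of $\delta$, the nonconstant term contributes $O(1/L)$ to the radius in $(\mu)$.

Both priors thus give mass $1-o(1)$ to $\mathcal P_a$. The required $R_0$ does not depend on $J$ or $r$.

**Step 3: separation.** Direct integration gives
$$\theta_0=\pm\frac{\delta\sigma^{a/2}}8\Lambda,\qquad\Lambda=\int f_0(z(u))\{h(z(u))+s\}\,du.$$
The vector $z(u)$ is symmetric, $f_0$ is even, and $h$ is odd. Hence $\mathbb E\Lambda=s\{1+o(1)\}$.

The integrands at $u$ and $u'$ are independent unless one of their first $J$ coordinates is within $4\pi/K$. Hence $\operatorname{Var}\Lambda\le CL^2/K=o(s^2)$. With probability tending to one, the two priors put $\theta_0$ on opposite sides of zero, at distance at least
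$$\Delta=\delta\sigma^{a/2}|s|/16=K^{-\beta_a+o(1)}.$$

**Step 4: the likelihood of one observation.** Given $U$, reduce an observation to $o$, consisting of $M$ and the category listed below. The rest of the observation has a conditional law that depends on neither $\xi$ nor the sign. The density $\mathsf p_\pm(z,o)$ is as follows.

| Category | Density |
|---|---|
| $V=0$ | $1-f_0/2$ |
| $V=1,\ D=0$ | $f_0/2-f_1/4$ |
| $V=1,\ D=1,\ S=1$ | $\frac18f_0\{1\pm\delta h\chi/(1\pm\delta s\chi)\}$ |
| $V=1,\ D=1,\ S=0$ | $\frac14f_1\{1\pm\delta(h+s)\chi\}$, minus the preceding row |

For large $n$, every entry is at least $1/9$. Since $|sh|\le1$,
$$\mathsf p_\pm(z,o)=A_0(z,o)\pm\delta A_1(z,o)+O(\delta^2).\tag{B.1}$$
Here $A_0$ is a linear combination of $1,f_0,f_1$, and $A_1$ is a linear combination of $f_0h$ and $f_1(h+s)$. The coefficients are bounded and depend only on $o$.

**Step 5: clusters.** Condition on $U^{(1)},\dots,U^{(n)}$, which are uniform and independent of $\xi$ under both priors. Join two observations by an edge of color $l\le J$ if their $l$th coordinates are within $4\pi/K$. A given pair receives a given color with probability $4/K$. These events are independent across any set of colored edges in which each color forms a forest.

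Distinct connected components involve disjoint sets of the $\xi_{li}$. Each conditional mixture is therefore a product over components.

Fix an integer $N_0>1/(r-1)$. A component with more than $N_0$ vertices contains a tree with $N_0$ edges. The probability that such a component exists is at most $Cn^{N_0+1}K^{-N_0}=o(1)$.

Call a component *full* if it contains all $J$ colors. In a full component with $v$ vertices, choose a spanning tree and add one edge of each color absent from the tree. The result has at least $\max(v-1,J)$ edges, and each color forms a forest. The expected number of full components with at most $N_0$ vertices is therefore at most
$$C\sum_{v\le N_0}n^vK^{-\max(v-1,J)}\le Cn^{J+1}K^{-J}.\tag{B.2}$$

**Step 6: cancellation.** Consider a component $\mathcal C$ with at most $N_0$ vertices. Its mixture density is
$$F_\pm=\mathbb E_\xi\prod_{i\in\mathcal C}\mathsf p_\pm(z^{(i)},o_i)\ge9^{-N_0}.$$
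By (B.1), uniformly in the outcomes,
$$F_+-F_-=2\delta\sum_{i\in\mathcal C}\mathbb E_\xi\Big\{A_1(z^{(i)},o_i)\prod_{i'\in\mathcal C\setminus\{i\}}A_0(z^{(i')},o_{i'})\Big\}+O(\delta^2L^2).\tag{B.3}$$
In particular, $|F_+-F_-|\le C\delta L$.

Now suppose color $l$ is absent from $\mathcal C$. We claim that each expectation in (B.3) vanishes once clipping is removed. Without clipping, the variables $z_l^{(i)}$, $i\in\mathcal C$, are independent standard normals, independent of all other coordinates. They can therefore be integrated out factor by factor.

By Lemma B.3, the resulting product is zero if $l=J$. Otherwise it changes sign when the processes $G_{l+1},\dots,G_J$ are all negated. This negation preserves the joint law of the processes, which proves the claim.

It remains to restore clipping. As $\tau\to0$, the functions $A_0$ and $A_1$ of a standard normal vector have bounded moments of each fixed order. By Hölder's inequality and the Gaussian tail bound, clipping changes each expectation by at most $CLe^{-L^2/4}=o(\delta)$. So $|F_+-F_-|\le C\delta^2L^2$ whenever $\mathcal C$ is not full.

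**Step 7: conclusion.** Since $F_\pm$ is bounded below, the squared Hellinger distance on a component is at most $C\|F_+-F_-\|_\infty^2$. Squared Hellinger distance is subadditive over products. By (B.2) and Jensen's inequality, the total variation between the two mixtures is at most
$$o(1)+C\big\{\delta^2L^2n^{J+1}K^{-J}+n\delta^4L^4\big\}^{1/2}.$$
The first term in braces is $n^{J+1-r(J+2\beta_0)+o(1)}$, which vanishes by the choice of $r$. The second is $n^{1-4r\beta_0+o(1)}$, which vanishes because $r>1$ and $\beta_0\ge1/4$.

Lemma B.1 gives $\mathcal R_n(\mathcal P_a)\ge n^{-r\beta_a-o(1)}$. Let $r$ decrease to $(J+1)/(J+2\beta_0)$. Take $J=p$ if $p$ is finite, and let $J\to\infty$ otherwise. ∎

*Proof of Theorem 5.2(2).* Let $X$ be uniform. Divide the range of $U_1$ into $K$ equal arcs, and let $\xi(x)$ be an independent fair sign on each arc. Put
$$\varpi=\tfrac12+\tfrac14\xi,\qquad t=\tfrac12-\xi,\qquad \chi(m)=\cos m.$$
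Then $\mathbb E_\xi t=1/2$ and $\mathbb E_\xi(\varpi t)=0$. Use the following priors.

| Pair | $\pi_0$ | $\rho_0$ | $q$ | $\gamma_0$ |
|---|---|---|---|---|
| $\{\gamma,\alpha\}$ | $\varpi$ | $1/\{\varpi(8\pm\chi)\}$ | $1\pm t\chi/4$ | $\chi/2$ |
| $\{\gamma,\rho\}$ | $\varpi$ | $1/2$ | $1\pm t\chi/4$ | $\chi/2$ |
| $\{\mu,\pi\}$ | $1/2$ | $\varpi$ | $1$ | $\pm t/4$ |
| $\{\mu,\rho\}$ | $\varpi$ | $1/2$ | $1$ | $\pm t/4$ |

Throughout, $\pi_0\in[1/4,3/4]$, $\rho_0\in[4/27,3/4]$, and $q\in[5/8,11/8]$. Each object required to be smooth is a constant or a fixed trigonometric polynomial. By Lemma B.2, every law lies in the stated model when $R_0$ is large, whatever $K$ is.

In each row, the averages over $\xi$ of $\pi_0$, $\pi_0q$, $\pi_0q\rho_0$, and $\pi_0q\rho_0\gamma_0$ do not depend on the sign. In the first row, for example,
$$\mathbb E_\xi(\pi_0q\rho_0)=\frac{1\pm\chi/8}{8\pm\chi}=\frac18.$$
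These averages determine the mixture law of one observation given $X$. The two mixtures therefore agree unless two observations share an arc, which has probability at most $n^2/K$.

Let $K\to\infty$ with $n$ fixed. Then $\theta_0$ converges in probability to $\pm1/32$ in the first two rows, and to $\pm1/8$ in the last two. Lemma B.1 gives the bound $1/64$. ∎

## Appendix C. Proof of the parametric upper bound

In this appendix, $C$ depends only on $(\epsilon,R)$. Call a sequence $(y_t)$ *negligible* if $\mathbb E|\sum_{t\le n}y_t|\le C\sqrt n$.

### C.1. Lemma

**Lemma C.1 (Calibration, after Vovk et al., 2005).** The forecasts in Algorithm 5.1 can be chosen measurably. For each $i$ and each fixed $h$ with $\|h\|\le C$, the sequence $r_{it}\langle h,\Phi_{it}\rangle$ is negligible.

*Proof.* The pair $(F_{1t},F_{2t})$ is a continuous function $F(u)$ of $u=(\hat\pi_t,\hat\omega_t)$. By Brouwer's theorem, the map that projects $u+F(u)$ onto the rectangle of forecasts has a fixed point. A fixed point satisfies the endpoint rule, and the Kuratowski–Ryll-Nardzewski theorem gives a measurable choice. The second pair of forecasts is then chosen in the same way.

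The endpoint rule implies that $F_{it}$, multiplied by any point of the interval minus the forecast, is nonpositive. The quantities $\pi_0(X_t)$, $\tilde Y_t$, $\rho_0(W_t)$, and $Y_t$ lie in the four respective intervals. Hence $\mathbb E(F_{it}r_{it})\le0$. Residuals and features are bounded, so
$$\mathbb E\Big\|\sum_tr_{it}\Phi_{it}\Big\|^2=\sum_t\mathbb E\big(2F_{it}r_{it}+r_{it}^2\|\Phi_{it}\|^2\big)\le Cn.$$
Cauchy–Schwarz completes the proof. ∎

### C.2. Main result

*Proof of the upper bound in Theorem 5.2(1).* Lemma C.1 applies to polynomials of degree at most six in the entries of the relevant feature vector, with coefficient tensors of bounded norm. We first express the required nuisances in this form.

- Under $(\gamma)$, $\gamma_0$ is linear in $\phi(w)$.
- Under $\{\gamma,\mu\}$, $\omega_0(x)=\langle\gamma_0(x,\cdot),\mu_0(x)\rangle$ is a quadratic form in $\phi(x)$ with Hilbert–Schmidt norm at most $R^2$.
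- Under $\{\alpha,\pi\}$, $1/\rho_0=\alpha_0\pi_0$ is quadratic.
- Under $\{\alpha,\rho\}$, Assumption 1(2) gives $1/\pi_0(x)=\int\alpha_0(x,m)\rho_0(x,m)\,d\nu(m)$ almost surely. This is a quadratic form in $\phi(x)$ with norm at most $R^2$.

Under $(\pi)$, apply Lemma C.1 to $r_{1t}\{\pi_0(X_t)-\hat\pi_t\}$. Taking expectations gives $\mathbb E\sum_t\{\pi_0(X_t)-\hat\pi_t\}^2\le C\sqrt n$. Also,
$$\frac1{\pi_0}=\frac2{\hat\pi_t}-\frac{\pi_0}{\hat\pi_t^2}+\frac{(\pi_0-\hat\pi_t)^2}{\pi_0\hat\pi_t^2}.$$
So $1/\pi_0$ is a bounded cubic polynomial plus a remainder whose expected absolute values sum to $O(\sqrt n)$. Call such a sequence *nearly cubic*. Under $(\rho)$, the same argument with $r_{3t}$ shows that $1/\rho_0$ is nearly cubic on the observations with $D_t=1$.

For each of the five pairs, then, one of $\omega_0$ and $1/\pi_0$ is nearly cubic in the first stage features. Likewise one of $\gamma_0$ and $1/\rho_0$ is nearly cubic in the second stage features.

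Accordingly, make one replacement in $\psi_t$: either $\hat\omega_t$ by $\omega_0$, or $\hat\pi_t$ by $\pi_0$. The original score minus the new one is, respectively,
$$r_{1t}\,\frac{\omega_0-\hat\omega_t}{\hat\pi_t}\qquad\text{or}\qquad r_{2t}\Big(\frac1{\hat\pi_t}-\frac1{\pi_0}\Big),$$
which is negligible. Denote the resulting pair by $(\pi_t^*,\omega_t^*)$. In both cases $1/\pi_t^*$ is nearly cubic.

Next replace either $\hat\gamma_t$ by $\gamma_0$, or $\hat\rho_t$ by $\rho_0$. The difference is
$$r_{3t}\,\frac{\gamma_0-\hat\gamma_t}{\hat\rho_t\pi_t^*}\qquad\text{or}\qquad\frac{r_{4t}}{\pi_t^*}\Big(\frac1{\hat\rho_t}-\frac1{\rho_0}\Big).$$
This is negligible, because the polynomials involved have degree at most six.

Let $\psi_t^*$ be the final score. After the second replacement, $\tilde Y_t$ has mean $\gamma_0(W_t)$ given the past, $W_t$, and $D_t=1$. Therefore
$$\mathbb E(\psi_t^*\mid\text{past},X_t)=\omega_t^*+\frac{\pi_0}{\pi_t^*}(\omega_0-\omega_t^*)=\omega_0(X_t).$$
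The variables $\psi_t^*-\theta_0$ are bounded martingale differences, so they too are negligible. Dividing by $n$ completes the proof. ∎
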